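# Permuting variables in high-dimensional models: finite-sample validity and the exact power envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample permutation tests for a regression coefficient are available when the number $q$ of nuisance covariates is below the sample size $n$. For $q>n$, Hemerik, Thoresen and Finos proposed tests based on ridge residuals and supported them by simulations with equicorrelated covariates. We show that exchangeability of the covariates is by itself enough for finite-sample inference, if variables are permuted instead of observations. No model is needed for the outcome or for the covariate distribution, and every nuisance covariate may be active. We then determine the best power of any test with this guarantee. In the equicorrelated Gaussian linear model it is asymptotically $\Phi\{(h-\sqrt{n/q})_+-z_\alpha\}$, where $\Phi(h-z_\alpha)$ is the oracle power. For a general error density, the envelope is given by an isotonic regression. An explicit rank test attains it. In particular, oracle power is attainable if and only if $q/n\to\infty$.

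*Keywords:* Permutation test; Exchangeable covariates; High-dimensional inference; Conditional independence; Power envelope

## 1 Introduction

We study tests for the effect of a covariate $X$ on an outcome $Y$, given nuisance covariates $Z$ that may far outnumber the observations. Hemerik et al. (2021) approach this problem by permuting ridge residuals. Their aim is a test that needs neither sparsity nor normal errors and that combines well with multiple testing. They prove asymptotic validity of one of their tests for fixed $q$. For $q>n$ their evidence is empirical.

Finite-sample theory has since advanced considerably (Lei and Bickel, 2021; Guan, 2024; Wen et al., 2025; Li et al., 2026). These methods remove the column space of $Z$, so they have no power once $Z$ has rank $n$. Beyond that point some structure is indispensable. Conditional independence is untestable in general (Shah and Peters, 2020), even for Gaussian data if $Z$ is infinite-dimensional (Lundborg et al., 2022). With dense coefficients and an unknown, well-conditioned covariance matrix, root-$n$ estimation is impossible when $q/n$ stays above one (Lu, 2026). Positive results use a known law of $X$ given $Z$ (Candès et al., 2018; Berrett et al., 2020), a parametric model for that law (Huang and Janson, 2020), or sparsity of the regression of $X$ on $Z$ (Bradic et al., 2022).

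The simulations of Hemerik et al. suggest a different structure. Their covariates have a common correlation, either overall or within clusters. Thus $X$ is one of many exchangeable variables, and can be compared with the others.

Such comparisons are familiar from genomic control (Devlin and Roeder, 1999), empirical nulls (Efron, 2004) and gene sampling (Goeman and Bühlmann, 2007). They are exact when the comparison variables are negative controls (Gao and Zhao, 2023). Here none of the comparison variables need be null, and $Y$ may depend on all of them in any way.

We obtain three main results.

1. Permuting variables gives a finite-sample test after an explicit adjustment of the cut-off, even with arbitrarily dependent observations (Theorem 1).
2. For independent observations, a rank test is valid with any residual vector, including cross-validated ridge residuals computed from the same data (Theorem 2).
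3. This rank test attains the asymptotic power envelope of all valid tests, which we find in closed form (Theorem 3). The loss relative to an oracle is governed by $\sqrt{n/q}$, so more nuisance covariates make the problem easier.

To our knowledge, these are the first finite-sample tests with root-$n$ power for $q\gg n$ that allow an arbitrary outcome and a nonparametric covariate law.

Section 2 describes the model. The tests are in Section 3 and their power is studied in Section 4. All proofs are in the Supplementary Material.

## 2 Exchangeable covariates

### 2.1 Notation and basic ideas

We observe $Y,X\in\mathbb R^n$ and an $n\times q$ matrix $Z$ with columns $Z_1,\dots,Z_q$. There may be further covariates $C$. Let $U$ be a latent variable that includes $C$. We use two conditions.

**(E1)** Given $U$, the columns $X,Z_1,\dots,Z_q$ are i.i.d. Their law $P_U$ on $\mathbb R^n$ is arbitrary and unknown.

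**(E2)** Condition (E1) holds, and $P_U$ is a product of $n$ possibly different laws on $\mathbb R$.

By de Finetti's theorem, (E1) says that the columns belong to an infinite exchangeable sequence. It covers linear and nonlinear factor models with i.i.d. loadings and any number of factors. Condition (E2) covers the equicorrelated design
$$X_i=\mu_i+\sigma G_{i0},\qquad Z_{ij}=\mu_i+\sigma G_{ij},\qquad \sigma^2=1-\rho, \tag{1}$$
where the $\mu_i\sim N(0,\rho)$ and $G_{ij}\sim N(0,1)$ are independent. With independent clusters of covariates, the clusters that do not contain $X$ go into $C$.

The null hypothesis is
$$H_0:\quad X \text{ is independent of } (Y,Z) \text{ given } U.$$
It includes conditional independence of $X$ and $Y$ given $(Z,C)$, since $Y$ can then be generated from $(Z,C)$ alone. In particular it includes $\beta=0$ in the model $Y=X\beta+Z\gamma+\epsilon$, for every $\gamma$ and every $\epsilon$ independent of the covariates. It also allows confounding by $U$.

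A *residual vector* is any unit vector $r\in\mathbb R^n$ computed from $(Y,Z,C)$, possibly with independent randomization. The normalized ridge residual of Hemerik et al. is an example. We describe one-sided tests. For a two-sided test, use $r$ and $-r$ at level $\alpha/2$. We write $|\cdot|$ for the Euclidean norm and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.2 The need for a correction

Under $H_0$, the columns need not be exchangeable given $Y$. In model (1), let $\bar Z$ be the vector of row means, and take $Y=\mu-\bar Z$ and $r=Y/|Y|$. Then $H_0$ holds, and the statistics $r'(Z_j-\bar Z)/\sigma$ average to zero. However, $r'(X-\bar Z)/\sigma$ is distributed as $N(0,1)+(\chi^2_n/q)^{1/2}$.

So the inactive variable stands out by about $\sqrt{n/q}$ standard deviations. Theorem 2 shows that, asymptotically, no distribution satisfying (E2) does worse.

## 3 Tests with high-dimensional nuisance

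### 3.1 Permuting whole variables

Call a random function $S$ of $(Y,Z,C)$ a *summary with information bound $I$* if its conditional law given the data always has Kullback–Leibler divergence at most $I$ from one fixed law. A summary with at most $e^I$ values qualifies, so a binary outcome has $I=n\log2$. For a residual vector $r$ and $0<\vartheta<1$, so does
$$S=\vartheta\sqrt n\,r+\sqrt{1-\vartheta^2}\,N,\qquad I=-\tfrac n2\log(1-\vartheta^2). \tag{2}$$
Here $N$ is independent standard normal noise, and the fixed law is standard normal.

Fix $2\le w\le q$ and any statistic $t(x,S)$. Draw $w-1$ columns of $Z$ without replacement as controls. Let $T_1=t(X,S)$, let $T_2,\dots,T_w$ be the values for the controls, and put
$$p=w^{-1}\#\{1\le j\le w:T_j\ge T_1\}. \tag{3}$$
Let $p^*$ be the oracle $p$-value, in which the controls are fresh draws from $P_U$. Write $\mathrm{kl}(a,b)$ for the Kullback–Leibler divergence of Bernoulli$(a)$ from Bernoulli$(b)$.

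**Theorem 1.** *Assume (E1) and let $0<\alpha_0<1$.*

*(a) Under $H_0$, the probability $\pi=\mathbb P(p\le\alpha_0)$ satisfies $\pi\le\alpha_0$ or*
$$\mathrm{kl}(\alpha_0,\pi)\le \frac I{q-w+1}.$$

*(b) Whether or not $H_0$ holds, the laws of $p$ and $p^*$ differ by at most $\sqrt{(w-1)I/(2q)}$ in total variation.*

*(c) Part (a) is sharp when $w\to\infty$ and $w=o(q)$. If $\alpha_0<\pi_1<1$ and $\iota>\mathrm{kl}(\alpha_0,\pi_1)$, then there are null distributions, statistics and summaries with $I=\iota q$ for which $\liminf\pi\ge\pi_1$.*

> **Algorithm 1.**
> 1. Compute a residual vector $r$ and the summary (2).
> 2. Compute (3) with $t(x,S)=x'S$.
> 3. Let $\alpha_0$ be the largest number in $(0,\alpha]$ with $\mathrm{kl}(\alpha_0,\alpha)\ge I/(q-w+1)$.
> 4. Reject if such a number exists and $p\le\alpha_0$.

This test has level $\alpha$ under (E1). For example, with $n=30$, $q=1000$, $w=100$ and $\vartheta^2=3/4$, rejecting when $p\le0.01$ gives level $0.05$.

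Bounding selection bias by mutual information is due to Russo and Zou (2016). Rogers et al. (2016) give related $p$-value corrections, and Hellström and Durisi (2022) give bounds in terms of $\mathrm{kl}$. Our proof combines that idea with a chain-rule argument known from finite de Finetti theorems (Berta et al., 2024).

### 3.2 Ranking within observations

Under (E2), the variables can be compared separately in each row, and no noise has to be added.

Let $N_{(1)}\le\dots\le N_{(m)}$ be the order statistics of $m$ independent standard normal variables. Define
$$a_m(l)=\mathbb EN_{(l)},\qquad v_k(m)=\frac1m\sum_{l=1}^m\mathbb E\{N_{(l)}-a_m(l)\}^k.$$
Let $R_i$ be the rank of $X_i$ among $X_i,Z_{i1},\dots,Z_{iq}$, with ties broken at random. Let $K_i$ be the rank of $r_i$ among $r_1,\dots,r_n$, with ties broken arbitrarily. The test statistic is
$$T=\sum_{i=1}^n r_i\Big\{a_{q+1}(R_i)-\frac{a_n(K_i)}{\sqrt q}\Big\}. \tag{4}$$

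The second term allows for the least favourable hidden bias, as in a sensitivity analysis (Rosenbaum, 2002). No sensitivity parameter has to be chosen, because the bias has a known distribution. Put
$$\omega=\Big\{\frac nq v_2(q+1)+\sqrt{n\,v_4(q+1)}\Big\}^{1/2}+\Big\{\frac nqv_2(n)\Big\}^{1/2},\qquad c=\min_{0<\delta<\alpha}\Big(z_{\alpha-\delta}+\frac\omega{\sqrt\delta}\Big).$$

> **Algorithm 2.**
> 1. Compute a residual vector $r$.
> 2. Compute the statistic (4).
> 3. Reject if $T>c$.

**Theorem 2.** *Under (E2) and $H_0$, we have $\mathbb P(T>c)\le\alpha$ for all $n$, $q$ and every residual vector. If $n\to\infty$ and $n/q$ is bounded, then $\omega\to0$ and $c\to z_\alpha$.*

### 3.3 Multi-dimensional outcome

The scores $\xi=(a_{q+1}(R_i))_{i\le n}$ can also be used in the max-$T$ method of Westfall and Young (1993). Consider finitely many outcomes $Y^k$, with residual vectors $r^k$ computed from $(Y^k,Z,C)$. Fix $0<\delta<\alpha$.

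Let $t_*$ be the $(1-\alpha+\delta)$-quantile of $\max_k|N'r^k|$ given the data, where $N$ is standard normal. Let $\Delta$ be the $(1-\delta)$-quantile of $(\sum_{i\le n}e_i^2)^{1/2}$. Here the $e_i$ are independent copies of $N_{(L)}-a_{q+1}(L)$, with sample size $q+1$ and $L$ uniform on $\{1,\dots,q+1\}$.

**Proposition 1.** *Assume (E2), and let $H_0$ hold jointly for the outcomes in a set $\mathcal K$. With probability at least $1-\alpha$, no $k\in\mathcal K$ has $|\xi'r^k|>t_*+\Delta$. Moreover, $\Delta=O\big(\sqrt{n\log(q+1)/(\delta q)}\big)$.*

Thus the dependence among the outcomes is exploited, and the correction $\Delta$ does not grow with their number.

## 4 Power

### 4.1 Setting

As alternative we take the linear model
$$Y=X\beta+Z\gamma+\epsilon,\qquad \beta=\frac h{\sigma\sqrt n},\quad h>0,$$
with covariates (1) and fixed $0<\rho<1$. The vector $\gamma=\gamma_n$ is arbitrary. The errors are i.i.d. and independent of the covariates. Their density $f$ is absolutely continuous, with score $\psi=-f'/f$ and finite Fisher information $J$.

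An oracle that knows $\mu$, $\gamma$ and $f$, and calibrates its test by resampling $X$, attains power $\Phi(h\sqrt J-z_\alpha)$.

For the upper bound on power we require validity only on a small part of $H_0$. Let $\mathcal N$ consist of the laws with i.i.d. rows in which:

- the covariates of a row are i.i.d. given a latent variable of that row;
- $Y_i$ and $X_i$ are independent given $Z_{i1},\dots,Z_{iq}$.

These laws have no hidden confounding.

### 4.2 The power envelope

Let $Q$ be the quantile function of $\psi(\epsilon_1)$. Let $\Pi$ be the projection in $L^2(0,1)$ onto the nondecreasing functions. For $\tau\ge0$, define
$$g_*=\Pi(hQ-\tau\Phi^{-1}),\qquad d=\|g_*\|_2.$$

**Theorem 3.** *Let $n\to\infty$ and $n/q\to\tau^2\in[0,\infty)$.*

*(a) Every sequence of tests with level $\alpha$ on $\mathcal N$ has limiting power at most*
$$\Phi(d-z_\alpha).$$
*This holds even if the tests use knowledge of $\gamma,f,\rho$ and $h$.*

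*(b) Suppose $d>0$. There is a function $g$, determined by $f,h$ and $\tau$, with the following property. Let $r^\circ$ be the unit vector proportional to $g(Y-Z\gamma)$, applied entrywise. If $|r-r^\circ|\to0$ in probability when $\beta=0$, then the power of Algorithm 2 tends to $\Phi(d-z_\alpha)$.*

*(c) Suppose $\tau=0$, and that $n^{-1/2}\sum_i r_i\psi(\epsilon_i)\to\kappa$ in probability when $\beta=0$. Then the power of Algorithm 2 tends to $\Phi(h\kappa-z_\alpha)$. So does that of Algorithm 1, if $\vartheta\to1$, $w\to\infty$ and $wI/q\to0$.*

If $\tau=0$, then $d=h\sqrt J$. If $\tau>0$, then $d<h\sqrt J$, because a nonconstant nondecreasing function is positively correlated with $\Phi^{-1}$. Hence oracle power is attainable exactly when $q/n\to\infty$. In that case, by (c), validity under arbitrary dependence between observations costs no power either. Part (c) also covers inconsistent fits, such as ridge regression with dense $\gamma$: each residual vector keeps the power it would have if $\mu$ were known.

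Two error densities give particularly simple answers.

| Errors | $d$ | Optimal $g(x)$ |
|---|---|---|
| Standard normal | $(h-\tau)_+$ | $x$ |
| Laplace, $f(x)=e^{-\lvert x\rvert}/2$ | $(h-\tau\sqrt{2/\pi})_+$ | $\operatorname{sign}(x)$ |

In both cases one test is optimal at every $h$ with $d>0$. For normal errors, one may use the normalized residuals of any fit with $|Z(\hat\gamma-\gamma)|^2=o_{\mathbb P}(n)$. No faster rate and no sample splitting are needed.

The number $d$ is the quadratic Wasserstein distance from the law of $h\psi(\epsilon_1)$ to the set of laws dominated by $N(0,\tau^2)$ in convex order. The isotonic formula for that distance is known (Alfonsi et al., 2020). What is new is its role as a power envelope.

### 4.3 Few exchangeable covariates

For normal errors the obstruction is exact in finite samples, and it also determines what happens when $q\ll n$. Here $\beta$ is arbitrary, and $\varrho$ is the partial correlation of $X_i$ and $Y_i$ given row $i$ of $Z$.

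**Proposition 2.** *Let the errors be standard normal.*

*(a) For all $n$ and $q$, if $\varrho^2\le\rho/(1+q\rho)$, then every test with level $\alpha$ on $\mathcal N$ has power at most $\alpha$.*

*(b) Let $q\to\infty$, $n/q\to\infty$ and $\sigma\beta=b/\sqrt q$. If $0<b<1$, then (a) eventually applies. If $b>1$, then Algorithm 2 with $r\propto Y-Z\gamma$ has power tending to one.*

## 5 Discussion

When the tested covariate is one of many exchangeable covariates, high-dimensional nuisance can be handled in finite samples without sparsity or a model for the outcome. In the equicorrelated linear model, Theorem 3 gives the exact cost of this guarantee.

Exchangeability is a substantive assumption. It holds in the simulation designs of Hemerik et al., and may be reasonable for parallel measurements or unlinked markers. It fails if a few nuisance covariates are especially close to $X$, unless they can be placed in $C$. Also, $H_0$ is a hypothesis of independence. Error variances may depend on $Z$, $C$ and $U$, but a variance depending on $X$ counts as an effect of $X$.

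We have not shown that the Freedman–Lane HD and Double Residualization tests of Hemerik et al. are valid. Our tests can use their ridge residuals, but have a different reference distribution. The critical value $c$ is asymptotically exact, but it converges slowly and is very conservative in small samples. Finally, if validity is required under all of (E1) and $\tau>0$, Theorem 3 gives only an upper bound on power.

## Supplementary material

### S1 Proof of Theorem 1

Let $V_1,\dots,V_q$ be the columns of $Z$ in uniformly random order, with the first $w-1$ serving as controls. They are i.i.d. with law $P_U$ given $(U,X)$, and exchangeable given $(U,X,S)$. Write $\mathcal I$ for mutual information conditional on $(U,X)$, and set
$$i_j=\mathcal I(S;V_j\mid V_{<j})=\mathcal I\big((S,V_{<j});V_j\big).$$
The equality uses the independence of the columns.

By the chain rule, $\sum_ji_j=\mathcal I(S;V_1,\dots,V_q)$. This is at most $I$, because mutual information is bounded by the expected divergence of the conditional law of $S$ from any fixed law. By exchangeability,
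$$i_j=\mathcal I\big((S,V_{<j});V_{j+1}\big)\le i_{j+1}.$$
Consequently
$$i_w\le\frac I{q-w+1},\qquad\sum_{j<w}i_j\le\frac{(w-1)I}q. \tag{5}$$

**(a)** Under $H_0$, given $U$, the vector $X$ has law $P_U$ and is independent of $(S,V_1,\dots,V_q)$. Therefore $i_w$ is the divergence of the law of $(U,S,V_w,V_{<w})$ from that of $(U,S,X,V_{<w})$.

Under the first law the $w$ columns are exchangeable given $S$, so the rejection probability is some $\pi_0\le\alpha_0$. Under the second it is $\pi$. Data processing gives $\mathrm{kl}(\pi_0,\pi)\le i_w$. If $\pi>\alpha_0$, then $\mathrm{kl}(\alpha_0,\pi)\le\mathrm{kl}(\pi_0,\pi)$, and (5) applies.

**(b)** The sum in (5) is the divergence of the law of $(U,X,S,V_{<w})$ from the law with fresh controls. Apply Pinsker's inequality.

**(c)** Choose $0<\alpha_1<\alpha_0$ with $\mathrm{kl}(\alpha_1,\pi_1)<\iota$. Let the columns be uniform on $[0,1]^n$. Choose sets $E_y$, $1\le y\le\lfloor e^{\iota q}\rfloor$, that are independent events of probability $\pi_1$ under this law.

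The counts $\#\{j:Z_j\in E_y\}$ are independent Binomial$(q,\pi_1)$ variables. Each is at most $\alpha_1q$ with probability $\exp\{-q\,\mathrm{kl}(\alpha_1,\pi_1)+o(q)\}$. Hence the smallest count is at most $\alpha_1q$ with probability tending to one.

Let $S$ be its index, and let $t(x,S)=1\{x\in E_S\}$. The event $X\in E_S$ has probability $\pi_1$, and on it $p\le\alpha_1+o_{\mathbb P}(1)$. ∎

### S2 Proofs of Theorem 2 and Proposition 1

**Lemma 1.** *As $m\to\infty$, $v_2(m)=O(m^{-1}\log m)$ and $m\,v_4(m)\to0$.*

*Proof.* Let $F$ be the logistic distribution function and $H=\Phi^{-1}\circ F$. Then $N_{(l)}=H(L_{(l)})$, where $L_{(l)}$ is a logistic order statistic. With $z=H(x)$, we have $H'(x)=\Phi(z)\{1-\Phi(z)\}/\phi(z)$. This is bounded and tends to zero as $|x|\to\infty$.

Put $l'=\min(l,m+1-l)$. Since $L_{(l)}$ is the logit of a Beta$(l,m+1-l)$ variable,
$$\operatorname{var}L_{(l)}=\sum_{k\ge l}k^{-2}+\sum_{k\ge m+1-l}k^{-2}\le 4/l'.$$
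For an independent copy $\tilde L$, it follows that
$$\operatorname{var}N_{(l)}=\tfrac12\mathbb E\{H(L_{(l)})-H(\tilde L)\}^2=O(1/l').$$
Averaging over $l$ proves the first claim.

Normal and logistic order statistics have log-concave densities. By Borell's lemma, their fourth central moments are at most a universal multiple of their squared variances. In particular, $(L_{(l)}-\tilde L)^2$ is uniformly integrable.

For fixed $l'$, both copies diverge in probability into the same tail, where $H'$ tends to zero. Hence $\operatorname{var}N_{(l)}\to0$. Dominated convergence, with the summable bound $O(1/l'^2)$, gives $\sum_l(\operatorname{var}N_{(l)})^2\to0$. This proves the second claim. ∎

We next compare the rank scores with latent normal variables, following Hájek (1961). Assume (E2) and $H_0$, and write $Z_{i0}=X_i$. Let $F_i$ be the distribution function of an entry of row $i$ given $U$. Let $\zeta_{ij}$ be the independent uniform variables used to break ties. Define
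$$G_{ij}=\Phi^{-1}\big[F_i(Z_{ij}-)+\zeta_{ij}\{F_i(Z_{ij})-F_i(Z_{ij}-)\}\big].$$
These variables are i.i.d. standard normal, and $R_i$ is almost surely the rank of $G_{i0}$ in its row. In model (1) they agree with the earlier $G_{ij}$.

Put $G=(G_{i0})_{i\le n}$ and $\bar G=(q^{-1}\sum_{j\ge1}G_{ij})_{i\le n}$. Let $\mathcal F$ be generated by $U,Y,Z,r$ and the $\zeta_{ij}$ with $j\ge1$. Then $\bar G$ is $\mathcal F$-measurable, while $G$ is independent of $\mathcal F$.

**Lemma 2.** *For every residual vector,*
$$\mathbb E\{r'(\xi-G+\bar G)\}^2\le\frac nqv_2(q+1)+\sqrt{n\,v_4(q+1)}.$$

*Proof.* Abbreviate $v_k=v_k(q+1)$ and $a=a_{q+1}$, and note that $\sum_la(l)=0$. Ranks are independent of order statistics. So $e_i=G_{i0}-\xi_i$ has the law described in Section 3.3, with $\mathbb Ee_i^k=v_k$. Also,
$$\mathbb E\xi_i^2=\mathbb E\xi_iG_{i0}=1-v_2=:s^2.$$

Let $m_i=\mathbb E(\xi_i\mid\mathcal F)=\sum_la(l)D_l$, where $D_1,\dots,D_{q+1}$ are the spacings of $\Phi(G_{i1}),\dots,\Phi(G_{iq})$ in $[0,1]$. Uniform spacings satisfy
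$$\mathbb ED_kD_l=\frac{1+1\{k=l\}}{(q+1)(q+2)},$$
so $\mathbb Em_i^2=s^2/(q+2)$.

The sum $\sum_{j=0}^qG_{ij}$ is independent of $R_i$, hence uncorrelated with $\xi_i$. Therefore $\mathbb Em_i\bar G_i=\mathbb E\xi_i\bar G_i=-s^2/q$. We obtain
$$\mathbb E(m_i+\bar G_i)^2=\frac{s^2}{q+2}-\frac{2s^2}q+\frac1q\le\frac{v_2}q.$$

Given $\mathcal F$, the variable $r'(\xi-G+\bar G)$ has squared mean at most $\sum_i(m_i+\bar G_i)^2$. The $e_i$ are conditionally independent, so its conditional variance is at most
$$\max_i\mathbb E(e_i^2\mid\mathcal F)\le\Big\{\sum_i\mathbb E(e_i^4\mid\mathcal F)\Big\}^{1/2}.$$
Take expectations and apply Jensen's inequality. ∎

*Proof of Theorem 2.* Write $B(r)=q^{-1/2}\sum_ir_ia_n(K_i)$. Then
$$T=r'G-r'\bar G-B(r)+r'(\xi-G+\bar G). \tag{6}$$
The vector $-\sqrt q\,\bar G$ is standard normal. Let $\Lambda$ be the Euclidean distance between its increasing rearrangement and $(a_n(1),\dots,a_n(n))$, so that $\mathbb E\Lambda^2=nv_2(n)$. The rearrangement and Cauchy–Schwarz inequalities give
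$$-r'\bar G\le B(r)+\Lambda/\sqrt q.$$

By Lemma 2, $T\le r'G+A$ for a variable $A$ with $\mathbb EA^2\le\omega^2$. The variable $r'G$ is exactly standard normal. Hence, for every $\delta\in(0,\alpha)$,
$$\mathbb P(T>z_{\alpha-\delta}+\omega/\sqrt\delta)\le(\alpha-\delta)+\delta=\alpha.$$
If $n\to\infty$ with $n/q$ bounded, then Lemma 1 gives $\omega\to0$, and so $c\to z_\alpha$. ∎

*Proof of Proposition 1.* Define $\mathcal F$ using the outcomes and residual vectors in $\mathcal K$. Let $t_0\le t_*$ be the quantile obtained when the maximum is restricted to $\mathcal K$. It is $\mathcal F$-measurable.

A false rejection requires $\max_{k\in\mathcal K}|G'r^k|>t_0$ or $|\xi-G|>\Delta$. These events have probabilities at most $\alpha-\delta$ and $\delta$. Finally, Markov's inequality gives $\Delta^2\le nv_2(q+1)/\delta$, and Lemma 1 applies. ∎

### S3 Proofs of Theorem 3 and Proposition 2

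We first hide the latent variable in the covariates, in the spirit of Shah and Peters (2020).

**Lemma 3.** *Let the covariates follow (1). Draw the $Y_i$ independently from a common kernel given $(\mu_i,Z_{i1},\dots,Z_{iq})$. Under the resulting law, a test with level $\alpha$ on $\mathcal N$ rejects with probability at most $\alpha$.*

*Proof.* Draw independent centres $\nu_1,\dots,\nu_M$ from $N(0,\rho)$. For each $l$, draw $M$ independent atoms from $N(\nu_l,\sigma^2)$. Holding these fixed, generate each row as follows. Choose $l$ uniformly, sample the $q+1$ covariates with replacement from its atoms, and draw the outcome from the kernel with $\mu_i=\nu_l$.

The atoms are almost surely distinct, so $Z_{i1}$ determines $l$. This law therefore belongs to $\mathcal N$.

Now average over the centres and atoms. Consider the event that no centre is chosen twice and no atom is chosen twice. Conditionally on it, the data have exactly the law in the lemma. Its complement has probability at most $\{n^2+n(q+1)^2\}/M$. Let $M\to\infty$. ∎

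Let $\hat\mu_i=\mathbb E(\mu_i\mid Z)$. Gaussian conditioning gives
$$\mu_i=\hat\mu_i+\sigma\eta W_i,\qquad\eta^2=\frac\rho{\sigma^2+q\rho},$$
where the $W_i$ are standard normal and independent of $Z$. With $\beta$ fixed at its value under the alternative, make the invertible change of variables
$$x_i=\frac{X_i-\hat\mu_i}\sigma=G_{i0}+\eta W_i,\qquad y_i=Y_i-(Z\gamma)_i-\beta\hat\mu_i.$$
Under the alternative, $y_i=\epsilon_i+\sigma\beta x_i$. By Lemma 3, the level is at most $\alpha$ whenever $y_i$ is instead drawn from a kernel given $W_i$. In both cases the pairs $(x_i,y_i)$ are i.i.d. and independent of $Z$, and $Z$ has the same law.

We use three standard facts (van der Vaart, 1998, Section 25.5.2, Theorem 7.2 and Example 6.7).

- Differentiability in quadratic mean is preserved when part of the observation is discarded. The new score is the conditional expectation of the old one.
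- For such a model with score $\ell$, and parameters $(u+o(1))/\sqrt n$, the log likelihood ratio of $n$ observations is $n^{-1/2}\sum_iu'\ell_i-\frac12\mathbb E(u'\ell)^2+o_{\mathbb P}(1)$.
- If a statistic and this log likelihood ratio are jointly asymptotically normal, then the local alternative shifts the limiting mean of the statistic by their covariance. This is Le Cam's third lemma.

*Proof of Theorem 3(a).* Under the alternative, $(W_i,x_i,y_i)$ has density $\phi(w)\phi(x-\eta w)f(y-\sigma\beta x)$. This family is differentiable in quadratic mean at $(\eta,\sigma\beta)=(0,0)$, with score $(wx,\psi(y)x)$. After discarding $W_i$, the score is $(0,\psi(y)x)$.

For a null law, take any coupling of $y\sim f$ and $W\sim N(0,1)$, and put $k(y)=\mathbb E(W\mid y)$. Given $(W,y)$, we have $x\sim N(\eta W,1)$. The score for $\eta$ is $wx$. After discarding $W$, it is $k(y)x$.

Both families pass through the density $\phi(x)f(y)$, and $\sqrt n\,\eta\to\tau$. Under the null law, the log likelihood ratio of the alternative to the null therefore tends to $N(-D_k^2/2,D_k^2)$, where
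$$D_k=\|h\psi-\tau k\|_{L^2(f)}.$$
By the Neyman–Pearson lemma, the limiting power is at most $\Phi(D_k-z_\alpha)$. It remains to show that $\inf_kD_k\le d$.

The attainable functions $k$ form a convex subset of $L^2(f)$, since couplings can be mixed. The separating hyperplane theorem gives
$$\inf_kD_k=\sup_{\|g\|\le1}\Big\{h\langle g,\psi\rangle-\tau\sup_k\langle g,k\rangle\Big\}.$$
Let $Q_g$ be the quantile function of $g(\epsilon_1)$. Among couplings with given marginals, the monotone coupling maximizes the expected product. Thus
$$\sup_k\langle g,k\rangle=\int_0^1Q_g\Phi^{-1},\qquad\langle g,\psi\rangle\le\int_0^1Q_gQ.$$
Hence $\inf_kD_k$ is at most the supremum of $\int_0^1\tilde g\,(hQ-\tau\Phi^{-1})$ over nondecreasing $\tilde g$ with $\|\tilde g\|_2\le1$. The nondecreasing functions form a closed convex cone. So this supremum is the norm $d$ of the projection, and if $d>0$ it is attained at $g_*/d$. ∎

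*Proof of Theorem 3(b) and (c).* Work under $\beta=0$. The log likelihood ratio of the alternative is
$$\frac h{\sqrt n}\sum_i\Big(G_{i0}+\frac{\mu_i}\sigma\Big)\psi(\epsilon_i)-\frac{h^2J}{2\sigma^2}+o_{\mathbb P}(1).$$
Suppose $n^{-1/2}\sum_ir_i\psi(\epsilon_i)\to\kappa$ in probability. Given $\mathcal F$, the pair $r'G$ and $n^{-1/2}\sum_iG_{i0}\psi(\epsilon_i)$ is centred normal. Its variances tend to $1$ and $J$, and its covariance tends to $\kappa$. The sum involving $\mu$ is $\mathcal F$-measurable and asymptotically normal, so it is asymptotically independent of this pair. By Le Cam's third lemma,
$$r'G\ \text{ tends in law to }\ N(h\kappa,1)\ \text{ under the alternative.} \tag{7}$$
By contiguity, terms that are $o_{\mathbb P}(1)$ when $\beta=0$ remain so under the alternative. By Lemmas 1 and 2, this covers the last term of (6).

**(b)** Since $\epsilon_1$ has no atoms, there is a function $u$ such that $u(\epsilon_1)$ is uniform and $\psi=Q\circ u$ almost surely. To construct it, order the error values by $\psi$, break ties by the value itself, and take the distribution function in this order. Define $g=(g_*/d)\circ u$. The law of large numbers gives $\kappa=d^{-1}\int g_*Q$.

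The vector $r^\circ$ depends only on $\epsilon$, so $\bar G'r^\circ\sim N(0,1/q)$. Since $|\bar G|=O_{\mathbb P}(1)$, we also have $r'\bar G=o_{\mathbb P}(1)$.

Empirical quantile functions of square-integrable i.i.d. variables converge in $L^2(0,1)$. That of the $g(\epsilon_i)$ therefore converges to $g_*/d$. Applying the same fact to normal variables, and using $v_2(n)\to0$, shows that the step function with values $a_n(1),\dots,a_n(n)$ converges to $\Phi^{-1}$. Hence
$$B(r^\circ)\to\frac\tau d\int g_*\Phi^{-1}.$$
Sorting is a contraction and $\sum_la_n(l)^2\le n$, so $B$ is Lipschitz with constant $\sqrt{n/q}$. Thus $B(r)$ has the same limit.

By (6) and (7), under the alternative $T$ is asymptotically normal with variance one and mean
$$\frac1d\int g_*(hQ-\tau\Phi^{-1})=d.$$
Since $c\to z_\alpha$, the claim follows.

**(c)** When $\tau=0$, both $|\bar G|$ and $B(r)$ tend to zero in probability. The claim for Algorithm 2 follows from (6) and (7).

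For Algorithm 1 we have $\alpha_0\to\alpha$, and Theorem 1(b) lets us replace $p$ by $p^*$. The latter compares $G'S/|S|$ with $w-1$ independent standard normal variables, because the common term $\mu'S$ cancels. Its critical value therefore tends to $z_\alpha$. Since $\vartheta\to1$, the residual vector $S/|S|$ is within $o_{\mathbb P}(1)$ of $r$. So (7) applies to it with the same $\kappa$. ∎

*Proof of Proposition 2.* **(a)** Under the alternative, $(x_i,y_i)$ is bivariate normal with correlation $\varrho$. The correlation of $x_i$ and $W_i$ is
$$\varrho_0=\frac{\eta}{\sqrt{1+\eta^2}}=\sqrt{\frac\rho{1+q\rho}}.$$
Let $\theta=\varrho/\varrho_0\in[-1,1]$. Generate $y_i$ as a multiple of $\theta W_i+\sqrt{1-\theta^2}\,N_i$, with independent standard normal $N_i$ and the same variance as under the alternative. This reproduces the alternative law exactly, and Lemma 3 applies.

**(b)** We have $q\varrho^2\to b^2$ and $q\varrho_0^2\to1$, which proves the first claim.

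For $b>1$, the variables $(\beta X_i+\epsilon_i)\xi_i$ are i.i.d., with mean $\sigma\beta\{1-v_2(q+1)\}$ and bounded variance. Also $|\beta X+\epsilon|^2/n\to1$ in probability. Hence
$$r'\xi=\{b+o_{\mathbb P}(1)\}\sqrt{n/q}.$$
Finally, $B(r)\le\sqrt{n/q}$, and Lemma 1 gives $c=o(\sqrt{n/q})$. Therefore $\mathbb P(T>c)\to1$. ∎
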